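\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{empheq}
\usepackage{booktabs}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=black]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^{\star}}

\begin{document}

\title{A Short Proof of Linear Convergence for\\ Monotone Accelerated Forward-Backward Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nesterov's accelerated gradient method (\texttt{NAG}), its proximal version \texttt{FISTA}, and their monotone variants \texttt{M-NAG} and \texttt{M-FISTA} converge linearly on $\mu$-strongly convex problems, although none of them uses $\mu$. For the monotone variants this is a theorem of Fu and Shi. We prove it for all four methods at once, with one elementary lemma followed by a three-line estimate. The lemma comes from applying the descent inequality slightly beyond the new iterate, on the ray from the minimizer. The result is also stronger: for every step size $0<s\le 1/L$, the objective gap is $O\big((1-\mu s)^k/k^2\big)$ from the first iteration on. The bound of Fu and Shi follows, up to two corrections to its printed form that we show to be necessary.
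\end{abstract}

\section{Introduction}
\label{sec: intro}

Many problems in machine learning, statistics and imaging take the form
\[
\min_{x\in\R^d}\ \Phi(x)=f(x)+g(x),
\]
where $f$ and $g$ are convex and $\nabla f$ is $L$-Lipschitz. Large instances are usually solved by means of the forward-backward step $P_s(y)=\operatorname{prox}_{sg}(y-s\nabla f(y))$, which is a gradient step of size $s$ when $g=0$. Adding momentum, with a parameter $r\ge2$ and a starting point $x_0=y_0$, gives
\begin{subequations}
\label{eqn: fista}
\begin{empheq}[left=\empheqlbrace]{align}
& x_{k+1}=P_s(y_k),\\
& y_{k+1}=x_{k+1}+\frac{k}{k+r+1}(x_{k+1}-x_k).
\end{empheq}
\end{subequations}
This scheme is called \texttt{NAG} when $g=0$ \citep{nesterov1983} and \texttt{FISTA} in general \citep{beck2009a}. Its objective values can go up as well as down. The variant of \citet{beck2009b}, called \texttt{M-NAG} when $g=0$ and \texttt{M-FISTA} in general, rejects any step that would raise them:\footnote{In \citet{fu2024} the test for \texttt{M-FISTA} is printed with $f$ in place of $\Phi$. We read this as a misprint. Their argument needs $\Phi$, and with $f$ in the test a run started at the minimizer of $f$ would have $x_k=x_0$ for all $k$.}
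\begin{subequations}
\label{eqn: m-fista}
\begin{empheq}[left=\empheqlbrace]{align}
& z_k=P_s(y_k), \label{eqn: m-step}\\
& x_{k+1}=\begin{cases} z_k, & \text{if } \Phi(z_k)\le\Phi(x_k),\\ x_k, & \text{otherwise},\end{cases} \label{eqn: m-test}\\
& y_{k+1}=x_{k+1}+\frac{k}{k+r+1}(x_{k+1}-x_k)+\frac{k+r}{k+r+1}(z_k-x_{k+1}). \label{eqn: m-momentum}
\end{empheq}
\end{subequations}

From now on $f$ is $\mu$-strongly convex, $\xs$ is the minimizer of $\Phi$, and
\[
F:=\Phi-\Phi(\xs)\ge0,\qquad q:=1-\mu s .
\]
The main theorem of \citet{fu2024} is that the monotone methods converge linearly. Their Theorems 3.1, 3.2, 4.1 and 4.2, one for each of the four algorithms, state that
\begin{equation}
\label{eqn: fu-shi}
F(x_k)\le\frac{(r+1)F(x_1)+r^2L\|x_1-\xs\|^2}{k(k+r)(1+\rho)^k},
\qquad \rho:=\frac{\mu s(1-Ls)}{4},
\end{equation}
for $0<s<1/L$ and $k\ge\max\{1,(3r^2-4r-12)/8\}$. Their proof has three stages, as does the later one of \citet{wang2025}. The decrease of a Lyapunov function is bounded below by a sum of several terms, the function itself is bounded above by a sum of the same terms, and the two lists of coefficients are compared. The classical $O(1/k^2)$ proof needs neither of the last two stages, which suggests a question.

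\begin{tcolorbox}
\begin{itemize}
\item Can the linear rate be read off from a single inequality for one forward-backward step, as the $O(1/k^2)$ rate can?
\end{itemize}
\end{tcolorbox}

\subsection{Two key observations}

\subsubsection{The distance term already contracts}

For $z=P_s(y)$, $s\le1/L$ and any point $p$, the classical one-step inequality \citep[Chapter~10]{beck2017} reads
\begin{equation}
\label{eqn: classical}
F(z)\le F(p)+\frac{q}{2s}\|y-p\|^2-\frac1{2s}\|z-p\|^2 .
\end{equation}
The $O(1/k^2)$ rate follows by taking $p$ on the segment from $x_k$ to $\xs$. The two squares are then the distance terms of the Lyapunov function at consecutive times, and their coefficients already differ by the factor $q$. There is thus no reason to expand them. All that is missing is a factor $q$ between the two function values.

\subsubsection{The descent inequality beyond the iterate}

The missing factor costs nothing: \eqref{eqn: classical} remains true when its whole right-hand side is multiplied by $q$. To see why, take $g=0$. The usual proof applies the quadratic upper bound on $f$ at the point $z$. We apply it at the point $w$ defined by $z=qw+(1-q)\xs$, which adds $\frac1{2s}\|w-z\|^2$ to the bound. Strong convexity on the segment from $\xs$ to $w$ removes exactly this amount and supplies the factor:
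\[
F(z)\le q\Big(F(w)-\frac1{2s}\|w-z\|^2\Big).
\]
For general $g$, the same argument applies once $g$ is replaced by a supporting affine function at $z$.

\subsection{Overview of contributions}

\begin{itemize}
\item[(\textbf{I})] We give one self-contained proof for all four algorithms (Lemma~\ref{lem: step} and Theorem~\ref{thm: main}). It applies one inequality once per iteration. It uses no upper estimate of the Lyapunov function, no lower bound on the gradient norm, no Cauchy--Schwarz or Young inequality, and no comparison of coefficient lists.

\item[(\textbf{II})] The proof improves the factor per iteration from $(1+\rho)^{-1}$ to $1-\mu s$, needs no starting index, and includes $s=1/L$; see Table~\ref{tab: rates}. For \texttt{NAG} and \texttt{FISTA} this factor is optimal.

\item[(\textbf{III})] We deduce \eqref{eqn: fu-shi} for all step sizes, with two corrections. When $s<1/(2L)$, the constant $L$ in the numerator is replaced by $1/(2s)$, which is the value that the Lyapunov function of \citet{fu2024} actually produces. When $g\neq0$, the index $k=1$ is excluded. Examples show that the printed statement is false if either correction is omitted.
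\end{itemize}

\begin{table}[htb]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
 & Method & Step size & Factor per iteration\\
\midrule
\citet{li2024} & \texttt{NAG}, \texttt{FISTA} & $s<1/L$ & $(1+\rho)^{-1}$\\
\citet{bao2023} & \texttt{FISTA} & $s<1/L$ & $1-\mu s(1-Ls)/3$\\
\citet{fu2024} & all four & $s<1/L$ & $(1+\rho)^{-1}$\\
\citet{wang2025} & \texttt{M-FISTA} & $s<1/L$ & $\big(1+\min\big\{\frac{\mu s(1-Ls)}{1+\mu s(2+Ls)},\frac{\mu s}{2}\big\}\big)^{-1}$\\
\citet{zhang2026} & \texttt{NAG} & $s=1/L$ & $1-\mu/(8L+3\mu)$\\
\midrule
Theorem~\ref{thm: main} & all four & $s\le1/L$ & $1-\mu s$\\
\bottomrule
\end{tabular}
\caption{Selected linear rates for momentum rules that do not use $\mu$. Each comes with a further factor $O(1/k^2)$. The fourth row concerns Nesterov's original momentum sequence, for which see Remark~\ref{rem: momentum}.}
\label{tab: rates}
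\end{table}

\subsection{Related works and organization}

Linear convergence of \eqref{eqn: fista} is due to \citet{li2024} and \citet{bao2023}. The latter also treat $s=1/L$, by a separate argument that gives a factor of about $1-\mu^2/(4L^2)$. \citet{fu2024} reached the monotone methods by using a Lyapunov function without kinetic energy. The closest work to ours, and the shortest earlier proof for \texttt{M-FISTA} that we know, is \citet[Propositions 1 and 6, Theorem 7]{wang2025}. It quotes the one-step inequality and then goes through the three stages described above. It also covers a family of modified algorithms, not considered here, and it is for these that it reaches $s=1/L$. For smooth problems, \citet{zhang2026} obtain eventual linear rates for \texttt{NAG} within a framework for adaptive methods.

Several of our ingredients are known. The comparison point between $x_k$ and $\xs$ comes from the standard $O(1/k^2)$ proof \citep{chambolle2015,beck2017}. Our Lyapunov function is of the type used by \citet{beck2009a} and \citet{su2016}. Up to scaling and indexing, it differs from those of \citet{bao2023} and \citet{fu2024} only by a weight $q$ on the distance term. The contraction of that term in \eqref{eqn: classical} is used by \citet[Lemma 3.10]{liwang2026} to study constant momentum. Finally, our intermediate estimate \eqref{eqn: envelope} compares $\Phi(z)$ with the minimum of the forward-backward model. An inequality of this form appears in the preprint \citet{pl2026}, where it is derived from a Polyak--\L{}ojasiewicz condition and applied to the method without momentum. What we add is the derivation through the point $w$, and the observation that this estimate turns the classical proof for the accelerated methods into a proof of linear convergence.

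Section~\ref{sec: prelim} fixes the notation and proves the one-step lemma. Section~\ref{sec: lyapunov} proves the convergence theorem. Section~\ref{sec: fu-shi} puts the result in the form \eqref{eqn: fu-shi}, and Section~\ref{sec: conclusion} closes with two questions.

\section{Preliminaries}
\label{sec: prelim}

We write $\mathcal F^0(\R^d)$ for the real-valued convex functions on $\R^d$. For $0<\mu\le L$, we write $\mathcal S^1_{\mu,L}(\R^d)$ for the differentiable functions $f$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz. This class is unchanged by adding affine functions. We use only its basic inequalities \citep[Section 2.1]{nesterov2018}: for $x,y\in\R^d$ and $\alpha\in[0,1]$,
\begin{gather}
\frac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2, \label{eqn: tangent}\\
f(\alpha x+(1-\alpha)y)\le\alpha f(x)+(1-\alpha)f(y)-\frac\mu2\,\alpha(1-\alpha)\|x-y\|^2. \label{eqn: chord}
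\end{gather}
Throughout, $f\in\mathcal S^1_{\mu,L}(\R^d)$ and $g\in\mathcal F^0(\R^d)$.

\begin{defn}[Forward-backward step]
For $s>0$ and $y\in\R^d$, the point $z=P_s(y)$ is the minimizer of $x\mapsto g(x)+\frac1{2s}\|x-y+s\nabla f(y)\|^2$. Equivalently,
\begin{equation}
\label{eqn: optimality}
\xi:=\frac{y-z}{s}-\nabla f(y)\in\partial g(z).
\end{equation}
\end{defn}

\begin{lemma}[One-step contraction]
\label{lem: step}
Let $0<s\le1/L$, $y\in\R^d$ and $z=P_s(y)$. Then, for every $p\in\R^d$,
\begin{equation}
\label{eqn: step}
F(z)+\frac{q}{2s}\|z-p\|^2\le q\Big(F(p)+\frac{q}{2s}\|y-p\|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: step}]
We may assume $q>0$, since the case $\mu s=1$ follows by lowering $\mu$ and passing to the limit. By \eqref{eqn: optimality}, the function $h(x):=f(x)+g(z)+\langle\xi,x-z\rangle-\Phi(\xs)$ satisfies
\[
h\in\mathcal S^1_{\mu,L}(\R^d),\qquad h\le F,\qquad h(z)=F(z),\qquad \nabla h(y)=\frac{y-z}{s}.
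\]
With $m:=h(y)-\frac1{2s}\|y-z\|^2$, its tangent plane at $y$ is $x\mapsto m+\frac1{2s}\|x-z\|^2-\frac1{2s}\|x-y\|^2$. Hence \eqref{eqn: tangent} and $L\le1/s$ give, for all $x$,
\begin{equation}
\label{eqn: sandwich}
m-\frac{q}{2s}\|x-y\|^2\ \le\ h(x)-\frac1{2s}\|x-z\|^2\ \le\ m .
\end{equation}
Define $w$ by $z=qw+(1-q)\xs$, so that $w-z=\mu s(w-\xs)$. Using \eqref{eqn: chord} with $h(\xs)\le0$, and then the right half of \eqref{eqn: sandwich} at $x=w$, we get
\begin{equation}
\label{eqn: envelope}
F(z)=h(z)\le q\,h(w)-\frac{q\mu^2s}{2}\|w-\xs\|^2=q\Big(h(w)-\frac1{2s}\|w-z\|^2\Big)\le qm .
\end{equation}
The left half of \eqref{eqn: sandwich} at $x=p$ gives $m\le F(p)+\frac q{2s}\|y-p\|^2-\frac1{2s}\|z-p\|^2$, and \eqref{eqn: step} follows.
\end{proof}

\section{Lyapunov analysis for the four algorithms}
\label{sec: lyapunov}

The scheme \eqref{eqn: fista} is \eqref{eqn: m-fista} with every step accepted. So all four algorithms satisfy \eqref{eqn: m-step}, \eqref{eqn: m-momentum} and
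\begin{equation}
\label{eqn: accept}
0\le F(x_{k+1})\le F(z_k),
\end{equation}
and we can treat them together.

\subsection{The construction of the Lyapunov function}

Take the comparison point $p_k:=(kx_k+r\xs)/(k+r)$. Since $F$ is convex and $F(\xs)=0$,
\begin{equation}
\label{eqn: convex}
(k+r)F(p_k)\le kF(x_k).
\end{equation}
Clearing denominators in \eqref{eqn: m-momentum} gives $(k+r+1)y_{k+1}-(k+1)x_{k+1}=(k+r)z_k-kx_k$. After subtracting $r\xs$ from both sides, this reads
\begin{equation}
\label{eqn: shift}
(k+r+1)(y_{k+1}-p_{k+1})=(k+r)(z_k-p_k).
\end{equation}
We therefore set
\begin{equation}
\label{eqn: lyapunov}
\mathcal E(k):=k(k+r)F(x_k)+\frac{q}{2s}(k+r)^2\|y_k-p_k\|^2 .
\end{equation}

\subsection{Linear convergence}

\begin{theorem}
\label{thm: main}
Let $f\in\mathcal S^1_{\mu,L}(\R^d)$, $g\in\mathcal F^0(\R^d)$, $r\ge2$ and $0<s\le1/L$. For each of \texttt{NAG}, \texttt{FISTA}, \texttt{M-NAG} and \texttt{M-FISTA}, every $x_0=y_0\in\R^d$ and every $k\ge1$,
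\begin{equation}
\label{eqn: rate}
F(x_k)\le\frac{(r+1)F(x_1)+\frac{qr^2}{2s}\|x_1-\xs\|^2}{k(k+r)}\,q^{k-1}
\le\frac{r^2\|x_0-\xs\|^2}{2s\,k(k+r)}\,q^{k+1},
\end{equation}
where $q=1-\mu s$ and $q^0=1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Since $r\ge2$, we have $(k+1)(k+r+1)\le(k+r-1)(k+r+1)<(k+r)^2$. Hence, for every $k\ge0$,
\begin{align*}
\mathcal E(k+1)
&\le(k+r)^2\Big(F(z_k)+\frac q{2s}\|z_k-p_k\|^2\Big) &&\text{by \eqref{eqn: accept} and \eqref{eqn: shift}}\\
&\le q\,(k+r)^2\Big(F(p_k)+\frac q{2s}\|y_k-p_k\|^2\Big) &&\text{by Lemma~\ref{lem: step}}\\
&\le q\,\mathcal E(k) &&\text{by \eqref{eqn: convex}.}
\end{align*}
Thus $k(k+r)F(x_k)\le q^{k-1}\mathcal E(1)\le q^k\mathcal E(0)$. Lemma~\ref{lem: step} with $p=y=x_0$ gives $F(z_0)\le F(x_0)$, so $x_1=z_0$ in all four algorithms. As $p_0=\xs$, the identity \eqref{eqn: shift} and the definition \eqref{eqn: lyapunov} give
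\[
\mathcal E(1)=(r+1)F(x_1)+\frac{qr^2}{2s}\|x_1-\xs\|^2,\qquad
\mathcal E(0)=\frac{qr^2}{2s}\|x_0-\xs\|^2. \qedhere
\]
\end{proof}

The next two remarks are not used elsewhere in the proofs.

\begin{remark}[Other momentum sequences]
\label{rem: momentum}
Let $t_0=1$, $t_k\ge1$ and $t_{k+1}(t_{k+1}-1)\le t_k^2$, and replace the two coefficients in \eqref{eqn: m-momentum} by $(t_k-1)/t_{k+1}$ and $t_k/t_{k+1}$. With $p_k=x_k+(\xs-x_k)/t_k$, the identity \eqref{eqn: shift} becomes $t_{k+1}(y_{k+1}-p_{k+1})=t_k(z_k-p_k)$. The same three lines, applied to $t_k(t_k-1)F(x_k)+\frac q{2s}t_k^2\|y_k-p_k\|^2$, give $t_k(t_k-1)F(x_k)\le q^{k+1}\|x_0-\xs\|^2/(2s)$.
\end{remark}

\begin{remark}[The factor $q$ is optimal for \eqref{eqn: fista}]
\label{rem: sharp}
Let $d=1$, $f(x)=\mu x^2/2$, $g=0$, $q>0$ and $x_0\ne0$. The vectors $u_k=(x_k,x_{k-1})$ satisfy a linear recursion $u_{k+1}=M_ku_k$ with $\det M_k=q(k-1)/(k+r)$. Since $u_2\neq0$, they are nonzero for all $k\ge2$. The matrices $M_k$ tend to a matrix $M$ with characteristic polynomial $\lambda^2-2q\lambda+q$, whose roots are nonreal and of modulus $\sqrt q$. So $M/\sqrt q$ is an isometry for some norm, and in that norm $\|u_{k+1}\|/\|u_k\|\to\sqrt q$. Hence $\limsup_k F(x_k)^{1/k}=q$.
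\end{remark}

\section{Step sizes and the bound of Fu and Shi}
\label{sec: fu-shi}

\subsection{Recovering the bound}

\begin{corollary}
\label{cor: fu-shi}
In the setting of Theorem~\ref{thm: main}, let $k\ge2$, or let $k=1$ and $g=0$. Then
\begin{equation}
\label{eqn: corrected}
F(x_k)\le\frac{(r+1)F(x_1)+\frac{r^2}{2s}\|x_1-\xs\|^2}{k(k+r)(1+\rho)^k}.
\end{equation}
In particular, \eqref{eqn: fu-shi} holds as printed for these $k$ when $s\ge1/(2L)$. When $s<1/(2L)$, it holds as printed for $k\ge\max\big\{2,\frac{4}{3\mu s}\log\frac1{2Ls}\big\}$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor: fu-shi}]
We have $q\le e^{-\mu s}$ and $1+\rho\le e^{\mu s/4}$. For $k\ge2$ this gives $q^{k-1}\le(1+\rho)^{-k}$, so \eqref{eqn: rate} implies \eqref{eqn: corrected}. If also $e^{-3k\mu s/4}\le2Ls$, then $q^k/(2s)\le L(1+\rho)^{-k}$, so \eqref{eqn: rate} implies \eqref{eqn: fu-shi}. For $k=1$, \eqref{eqn: corrected} says that $(r+1)\rho F(x_1)\le\frac{r^2}{2s}\|x_1-\xs\|^2$. This is true when $g=0$, because then $F(x_1)\le\frac1{2s}\|x_1-\xs\|^2$ by \eqref{eqn: tangent}, and $(r+1)\rho\le r^2$.
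\end{proof}

\subsection{Necessity of the two corrections}

Both examples have $d=1$, $\xs=0$ and $r=2$. For this $r$, \eqref{eqn: fu-shi} is asserted for all $k\ge1$.

\begin{example}[The printed constant fails for every $s<1/(2L)$]
Define $f\in\mathcal S^1_{\mu,L}(\R)$ by $f(0)=0$ and $f'(x)=\mu x+\max\{-1,\min\{1,(L-\mu)x\}\}$. Run \texttt{NAG} from $x_0=s+sn^2/4$, where $n$ is a large integer.

Consider first the limiting case $\mu=0$, in which $f(x)=x-\frac1{2L}$ for $x\ge1/L$. As long as the gradients equal $1$, the decrements $\delta_k=x_{k-1}-x_k$ obey $\delta_1=s$ and $\delta_{k+1}=\frac{k-1}{k+2}\delta_k+s$. So $\delta_k=s(k+2)/4$ for $k\ge2$, and
\[
x_k=\frac{sn^2}{4}-\frac{s(k-1)(k+6)}{8},\qquad 1\le k\le n .
\]
For large $n$ these formulas give $y_k=x_{k+1}+s>x_n>1/L$ for all $k<n$, so the gradients do equal $1$. Therefore
\[
\frac{n(n+2)F(x_n)}{3F(x_1)+4Lx_1^2}=\frac{sn^4/8+O(n^3)}{Ls^2n^4/4+O(n^2)}\longrightarrow\frac1{2Ls}>1 .
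\]
Fix a large $n$ for which this ratio exceeds $1$. The first $n$ iterates and their function values depend continuously on $\mu$, so \eqref{eqn: fu-shi} fails at $k=n$ for all small $\mu>0$. The strict inequalities $f(x_{k+1})<f(x_k)$ for $k<n$ also persist, so \texttt{M-NAG} produces the same iterates. Since $n$ can be arbitrarily large, no starting index depending only on $r$ repairs the statement.
\end{example}

\begin{example}[The index $k=1$ fails for composite problems]
Take $f(x)=x^2/2$, $g(x)=|x|$, $\mu=L=1$, $s=1/2$ and $x_0=1+2\varepsilon$ with $\varepsilon>0$. Both \texttt{FISTA} and \texttt{M-FISTA} give $x_1=\varepsilon$, and $\rho=1/16$. At $k=1$, \eqref{eqn: fu-shi} reduces to $\frac3{16}(\varepsilon+\varepsilon^2/2)\le4\varepsilon^2$, which is false for $\varepsilon=1/100$.
\end{example}

\section{Conclusion and future work}
\label{sec: conclusion}

One extra use of strong convexity multiplies the right-hand side of the classical one-step inequality by $1-\mu s$. With this change, the usual $O(1/k^2)$ argument proves linear convergence of \texttt{NAG}, \texttt{FISTA}, \texttt{M-NAG} and \texttt{M-FISTA} for every $s\le1/L$.

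Two questions remain. First, the contraction uses the monotonicity test only through \eqref{eqn: accept}, so it gains nothing from a rejected step, and Remark~\ref{rem: sharp} does not cover the monotone methods. We do not know whether their worst-case factor is smaller than $1-\mu s$. Second, \eqref{eqn: envelope} uses strong convexity only along a ray from $\xs$, whereas \eqref{eqn: sandwich} uses it between $y_k$ and $p_k$. It would be interesting to know whether an equally short argument exists under quadratic growth alone.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.26582(2026)]{pl2026}
\emph{Exact worst-case rates for (proximal) gradient descent under a Polyak--\L{}ojasiewicz inequality}.
Preprint, arXiv:2612.26582, 2026.

\bibitem[Bao et~al.(2023)]{bao2023}
C.~Bao, L.~Chen, and J.~Li.
The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter.
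arXiv:2308.14080, 2023.

\bibitem[Beck(2017)]{beck2017}
A.~Beck.
\emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Beck and Teboulle(2009a)]{beck2009a}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009a.

\bibitem[Beck and Teboulle(2009b)]{beck2009b}
A.~Beck and M.~Teboulle.
Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems.
\emph{IEEE Transactions on Image Processing}, 18(11):2419--2434, 2009b.

\bibitem[Chambolle and Dossal(2015)]{chambolle2015}
A.~Chambolle and C.~Dossal.
On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''.
\emph{Journal of Optimization Theory and Applications}, 166(3):968--982, 2015.

\bibitem[Fu and Shi(2024)]{fu2024}
M.~Fu and B.~Shi.
Lyapunov analysis for monotonically forward-backward accelerated algorithms.
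arXiv:2412.13527, 2024.

\bibitem[Li et~al.(2024)]{li2024}
B.~Li, B.~Shi, and Y.~Yuan.
Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity.
\emph{SIAM Journal on Optimization}, 34(2):2150--2168, 2024.

\bibitem[Li and Wang(2026)]{liwang2026}
H.~Li and X.~Wang.
Linear convergence of Nesterov's acceleration for all momentum parameter.
arXiv:2611.10205, 2026.

\bibitem[Nesterov(1983)]{nesterov1983}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Mathematics Doklady}, 27(2):372--376, 1983.

\bibitem[Nesterov(2018)]{nesterov2018}
Y.~Nesterov.
\emph{Lectures on Convex Optimization}. Springer, second edition, 2018.

\bibitem[Su et~al.(2016)]{su2016}
W.~Su, S.~Boyd, and E.~J. Cand\`es.
A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights.
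\emph{Journal of Machine Learning Research}, 17(153):1--43, 2016.

\bibitem[Wang and Peypouquet(2025)]{wang2025}
Z.~Wang and J.~Peypouquet.
Convergence rate analysis for monotone accelerated proximal gradient method.
arXiv:2507.00939, 2025.

\bibitem[Zhang and Yan(2026)]{zhang2026}
W.~Zhang and M.~Yan.
Linear convergence of adaptive accelerated gradient methods: A unified framework.
arXiv:2611.27366, 2026.

\end{thebibliography}

\end{document}
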